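\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\title{Exact simulation of non-Gaussian linear processes with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We sample $n$ consecutive values of a linear process $Y_t=\sum_{j\ge0}a_jX_{t-j}$ from their exact joint law. The innovations are i.i.d.\ and centred, with a finite moment of order greater than two and a density of bounded variation. They may be skewed, bounded or heavy-tailed. Cost is counted in real arithmetic, given samplers for the innovation law and access to tail sums of products of the coefficients. If $a_0\ne0$ and $\sum_{j\ge i}a_j^2$ decays at least polynomially, the expected cost is polynomial in $n$. For causal invertible fractional ARIMA filters with $0<|d|<1/2$ it is $O(n\log n)$, the order achieved for Gaussian processes by circulant embedding. We also treat rare events, for regularly varying innovations that satisfy a further condition implied by unimodality. If an event forces the norm of the path above $b$ and has probability at least of order $P(|X|>b)$, we sample the path exactly given the event, and estimate its probability without bias and with bounded relative error. The expected cost of both tasks is polynomial in $n$, uniformly in $b$.
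\end{abstract}
\maketitle

\section{Introduction}
Let $(X_i:i\in\mathbb Z)$ be i.i.d.\ copies of a centred random variable $X$, and let $(a_j:j\ge0)$ be square summable. This paper is about sampling the vector
\[
Y=(Y_0,\dots,Y_{n-1}),\qquad Y_t=\sum_{j\ge0}a_jX_{t-j}.
\]
The leading example is the fractional ARIMA process, the standard model of long memory, in which $a_j$ is of order $j^{d-1}$.

For Gaussian innovations the covariance determines the law of $Y$. Circulant embedding \cite{DH,WC}, when it applies, then gives an exact sample in $O(n\log n)$ operations. For other innovations the usual method is to truncate the series (see \cite{Bardet,ST}). Under long memory the error vanishes very slowly. For fractional noise with $d=0.45$, the lags beyond $10^6$ still carry about $18\%$ of the variance.

Hult, Juneja and Murthy \cite{HJM} removed the truncation bias for one quantity, the probability that a single series exceeds a level $b$. They assume smooth regularly varying tails of index $\alpha>2$ and positive coefficients with $\sum_j ja_j<\infty$, and their estimator has expected cost bounded in $b$. Questions about ruin, maxima or clusters of extremes concern the joint law of many such series, often with coefficients that are not summable. We therefore ask for the path itself.

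Suppose that $X$ has more than two moments and a density of bounded variation, that $a_0\neq0$, and that $\sum_{j\ge i}a_j^2$ decays at least polynomially. In the model of computation of Section~\ref{sec:not} we prove the following.
\begin{itemize}
\item[1)] $Y$ can be sampled exactly at expected cost polynomial in $n$ (Theorem~\ref{thm:poly}).
\item[2)] The expected cost is $O(n\log n)$ for a class of smooth invertible filters that includes fractional ARIMA with $0<|d|<1/2$ (Theorem~\ref{thm:fast}).
\item[3)] Let $X$ also be regularly varying and, for instance, unimodal. Consider an event contained in $\{|Y|>b\}$ whose probability is at least of order $P(|X|>b)$. Then exact conditional sampling, and unbiased estimation to a given relative precision, have expected cost polynomial in $n$ and bounded in $b$ (Theorem~\ref{thm:rare}).
\end{itemize}

The main idea is to leave a smooth, compactly supported part of the sum unsampled. We call it a \emph{cushion}. A cushion plus one small term has, with probability close to one, exactly the law of a slightly wider cushion. The term is then absorbed without being drawn. The chance that absorption fails is controlled by the growth of the log-determinant of the cushion. This lets us jump directly to the first failure, or certify that none of the infinitely many remaining terms fails. The total growth is only of order $n\log n$, which keeps the cost polynomial in the dimension.

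For smooth filters we apply this sampler only to $O(\log n)$ coordinates of the remote past and extrapolate the others. We remove the extrapolation error by a randomized telescoping sum, as in \cite{HJM,McL,RG}. Our telescoping terms are positive measures, so the result is an exact sample and not only an unbiased estimator.

Exact samplers are known for scalar i.i.d.\ sums with a known characteristic function \cite{Dev}, for classes of perpetuities \cite{BS}, and for chains with sufficiently weak dependence on the past \cite{CFF}. Unbiased tail estimation for heavy-tailed iterated random functions is studied in \cite{CRZ}. We know of no published polynomial-time exact sampler for long-memory linear processes with general innovations.

Several of our tools are borrowed. The absorption step combines Lindeberg's replacement method with splitting along a minorization \cite{Num}. The log-determinant potential is familiar from online row sampling \cite{CMP}, and far-field expansion from the fast multipole method \cite{GR}. Section~\ref{sec:fast} is related to multishift coupling \cite{Wil} and $\varepsilon$-strong simulation \cite{BPR}. Section~\ref{sec:rare} partitions on the largest term, as in \cite{AK,HJM}, and uses a Bernoulli factory \cite{Hub,NP}.

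Section~\ref{sec:not} gives the assumptions. Section~\ref{sec:meth} develops the sampler and Section~\ref{sec:cost} bounds its cost. Sections~\ref{sec:fast} and~\ref{sec:rare} treat fractional filters and rare events, and Section~\ref{sec:ex} gives an example. Two technical proofs are deferred to the appendix.

\section{Notations and problem statement}\label{sec:not}
We write $|\cdot|$ for the Euclidean norm, $x_+=\max(x,0)$, $\|a\|^2=\sum_ja_j^2$, and $\varphi_\Sigma$ for the centred normal density with covariance $\Sigma$. The letter $U$, with or without indices, denotes a uniform variable on $[-1,1]$ or on a cube $[-1,1]^D$. Throughout, $n\ge2$.

\begin{assumption}\label{a:mom}
$EX=0$, $EX^2=1$, and $E|X|^p<\infty$ for some $p\in(2,3]$.
\end{assumption}
\begin{assumption}\label{a:bv}
$X=M+WU$, where $U$ is independent of $(M,W)$, $0<W\le1$, and $EW^{-1}<\infty$.
\end{assumption}
Every density $f$ of bounded variation has such a representation. Choose a uniform point under the graph of $f$, and let $M$ and $W$ be the centre and half-length of the horizontal segment under the graph through that point. By the coarea formula, $EW^{-1}$ is the total variation of $f$. If $W>1$, cut the segment into $\lceil W\rceil$ equal pieces and use the piece containing the point. We write $X_i=M_i+W_iU_i$.

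\begin{assumption}\label{a:coef}
$a_0\ne0$, and $\sum_{j\ge i}a_j^2=O(i^{-\eta})$ for some $\eta>0$.
\end{assumption}

Put $\omega(x)=(1+|x|)^p$. To \emph{bias} a law by a function means to multiply it by that function and normalize. The following operations have unit cost:
\begin{itemize}
\item real arithmetic, comparisons, integer parts, elementary functions and uniform random numbers;
\item a draw of $(M,W,U)$ from its law, or from its law biased by $\omega(X)$;
\item an evaluation of $a_j$ or of $\gamma(i,l)=\sum_{j\ge i}a_ja_{j+l}$.
\end{itemize}
The algorithms may use finitely many constants determined by the model, such as $E\omega(X)$. The letter $C$ denotes constants that may change from line to line. They depend on $p$, on the law of $(M,W)$ and on the filter, but never on $n$, the dimension or the level $b$.

\section{Simulation methodology}\label{sec:meth}
All our results rest on a sampler for the $\R^D$-valued series
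\begin{equation}\label{eq:S}
S=BU+\sum_{j\ge1}X_jv_j ,
\end{equation}
where $B$ is a matrix with columns $B_1,\dots,B_D$ and $U$ is independent of the $X_j$. We suppose that, for some $\Lambda\ge D+1$ and all $j\geq 1$,
\begin{equation}\label{eq:cond}
\sum_t|B_t|^2+\sum_l|v_l|^2\le1,\qquad |\det B|\ge e^{-\Lambda},\qquad \sum_{l\ge j}|v_l|^2\le e^{\Lambda}j^{-\eta}.
\end{equation}
We also suppose that $v_j$ and $\sum_{l\ge j}v_lv_l^T$ can be evaluated at cost $O(D^2)$.

Along with $S$ we sample the \emph{marks}
\[
m_j=M_j\,\ind(|M_j||v_j|>1),
\]
which record the large terms. Since $EM^2\le1$, we have $P(m_j\ne0)\le|v_j|^2$. Hence only finitely many marks are nonzero, and only those are stored.

\subsection{Absorbing one term}
For a positive definite $\Sigma$ and $h\ge D$, let
\[
g_{\Sigma,h}(z)=\varphi_\Sigma(z)\,(h-z^T\Sigma^{-1}z)_+^2,\qquad G(h)=\int g_{\Sigma,h}=E(h-|Z|^2)_+^2,
\]
where $Z$ is standard normal in $\R^D$. A \emph{$(\Sigma,h)$-cushion} is a random vector with density $g_{\Sigma,h}/G(h)$. By Jensen's inequality,
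\begin{equation}\label{eq:G}
(h-D)^2\le G(h)\le h^2,\qquad 2(h-D)\le G'(h)\le 2h.
\end{equation}

Draw $Z$ and uniform variables $H_1,H_2$ on $(0,h)$ until $|Z|^2<\min(H_1,H_2)$. Then $\Sigma^{1/2}Z$ is a cushion, and $\max(H_1,H_2)$ has distribution function $G(\cdot)/G(h)$ on $(0,h)$. For $h\ge2D$ this takes at most four trials on average. We never need to evaluate $G$.

The next proposition, proved in the appendix, is the basic estimate. In it $\xi$ is either $X$ or the scalar $\sqrt3\,U$. Both have mean zero and variance one.

\begin{proposition}\label{prop:abs}
There are constants $c_0\in(0,1)$ and $C_0$, depending only on $p$ and $E\omega(X)$, with the following property. Let
\[
\Sigma'=\Sigma+vv^T,\qquad \Delta=\log\frac{\det\Sigma'}{\det\Sigma},\qquad h'=h-2\Delta .
\]
Suppose that $D+1\le h'<h\le h_0$ and $\Delta\le2\delta$, where $\delta=c_0h_0^{-(p+2)/(p-2)}$. Then the explicit function $\psi$ in \eqref{eq:psi} satisfies, for all $z\in\R^D$ and $x\in\R$:
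\begin{itemize}
\item[(a)] $E\,g_{\Sigma,h}(z-\xi v)=g_{\Sigma',h'}(z)+E\,\psi(z,\xi)$;
\item[(b)] $0\le\psi(z,x)\le C_0h_0^3\Delta\,\omega(x)\,[\varphi_{\Sigma'}(z)+\varphi_\Sigma(z-xv)]$;
\item[(c)] $\psi(z,x)=g_{\Sigma,h}(z-xv)$ if $g_{\Sigma',h'}(z)=0$;
\item[(d)] $\psi(z,x)\ge g_{\Sigma,h}(z-xv)$ if $\Sigma'\preceq I$ and $(1+|x|)|v|\ge1$.
\end{itemize}
\end{proposition}

The following procedure samples the part of the law that is not absorbed.

\begin{algo}[\textsc{Residual}$(\Sigma,h,\xi,v)$]\label{alg:res}\leavevmode
\begin{enumerate}
\item Draw $x$ from the law of $\xi$ biased by $\omega$. If $\xi=X$, keep the accompanying $M$. Draw $z$ from the density $\frac12[\varphi_{\Sigma'}(z)+\varphi_\Sigma(z-xv)]$.
\item Accept with probability equal to $\psi(z,x)$ divided by the upper bound in (b). Otherwise return to Step 1.
\item If $\xi=X$ and $|M||v|>1$, set $m=M$ with probability $g_{\Sigma,h}(z-xv)/\psi(z,x)$. In all other cases set $m=0$. Return $(z,m)$.
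\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:step}
In Proposition~\ref{prop:abs}, suppose also that $\Sigma'\preceq I$. Let $\zeta$ be a $(\Sigma,h)$-cushion independent of the term $\xi v$ and its mark $m$, where $m=0$ if $\xi=\sqrt3U$. The law of $(\zeta+\xi v,m)$ is then a mixture:
\begin{itemize}
\item with probability $G(h')/G(h)$, it is a $(\Sigma',h')$-cushion with mark $0$;
\item otherwise, it is the output of Algorithm~\ref{alg:res}.
\end{itemize}
Algorithm~\ref{alg:res} needs at most $Ch_0^3$ trials on average, and its output satisfies $|z|\le\sqrt{h_0}+2+|m||v|$.
\end{lemma}
\begin{proof}
If $|M||v|>1$, then $(1+|X|)|v|>1$ because $W\le1$. So Step 3 is well defined, by (d). By (a), $E\psi(\cdot,\xi)$ has integral $G(h)-G(h')$, and the two laws have the same first marginal. Step 3 makes them agree on $\{m\ne0\}$. Hence they also agree on $\{m=0\}$.

By \eqref{eq:G}, $G(h)-G(h')\ge4\Delta$, while the envelope in (b) has total mass $2C_0h_0^3\Delta E\omega(\xi)$. This bounds the number of trials.

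If $g_{\Sigma',h'}(z)>0$, then $|z|\le\sqrt{h_0}$. Otherwise (c) shows that $|z-xv|\le\sqrt{h_0}$ and that Step 3 reports the mark of $x$ with certainty. In that case $|x||v|\le2+|m||v|$.
\end{proof}

\subsection{Simulation of $S$}
A failed absorption destroys the cushion, so we need an unlimited supply of new ones. We obtain it from the scalar identity
\begin{equation}\label{eq:split}
U\overset{d}{=}\pm(1-2^{1-K})+2^{-K}(U'+U''),\qquad P(K=k)=2^{-k},\ k\ge1,
\end{equation}
in which the sign is fair and all variables on the right are independent. To check it, let $u=1-|x|\in(0,1]$. The case $K=1$ contributes $u/2$ to the density at $x$. The case $K=k\ge2$ contributes $\frac12[\min(2^{k-1}u,1)-\min(2^{k-2}u,1)]$. The sum telescopes to $1/2$.

\begin{algo}[Sampling $S$ and its marks]\label{alg:main}
Set $s=0$ and $i=0$. Repeat the following \emph{round} until it returns a value. The instruction ``fail'' starts a new round with the current $s$, $i$, $B$ and marks. Marks that are never recorded are zero.
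\begin{enumerate}
\item For each $t\le D$, draw $K_t$ and a sign as in \eqref{eq:split}. Add $\pm(1-2^{1-K_t})B_t$ to $s$, and then replace $B_t$ by $2^{-K_t}B_t$.
\item Set
\[
h_0=10^4\big(D^2-\log|\det B|\big),\qquad \Sigma_0=\frac{BB^T}{256D^2h_0},\qquad h(\Sigma)=h_0-2\log\frac{\det\Sigma}{\det\Sigma_0}.
\]
Take $\delta$ from Proposition~\ref{prop:abs}, and set $T=\lceil32h_0/(\delta EW^2)\rceil$.
\item Draw $U$ in the cube and a $(\Sigma_0,h_0)$-cushion $\zeta$, and put $U^\circ=U-B^{-1}\zeta$. If $\|U^\circ\|_\infty>1-1/(16D)$, add $BU$ to $s$ and fail. Otherwise add $BU^\circ$ to $s$, discard $U$ and $\zeta$, and set $\Sigma=\Sigma_0$.
\item Draw $H$ with distribution function $G(\cdot)/G(h_0)$. Perform the following \emph{stage} up to $T$ times. Within a stage, $\Sigma^{(l)}=\Sigma+\sum_{i<j\le l}v_jv_j^T$ is computed from the values of $\Sigma$ and $i$ at its start, and $\infty-1=\infty$.
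\begin{enumerate}
\item If $\det\Sigma^{(\infty)}\le e^{2\delta}\det\Sigma$, let $J=\infty$. Otherwise let $J$ be the first $l$ with $\det\Sigma^{(l)}>e^\delta\det\Sigma$.
\item If $h(\Sigma^{(J-1)})<H$, find the first $l$ with $h(\Sigma^{(l)})<H$. Obtain $(z,m_l)$ from \textsc{Residual}$(\Sigma^{(l-1)},h(\Sigma^{(l-1)}),X,v_l)$. Add $z$ to $s$, set $i=l$, and fail.
\item Set $\Sigma=\Sigma^{(J-1)}$. If $J=\infty$, draw a new $U$ and a $(\Sigma,h(\Sigma))$-cushion $\zeta$, and \textbf{return} $s+\zeta+BU$ with the marks.
\item Draw $(M_J,W_J)$ and record $m_J$. Let $k=\lceil(v_J^T\Sigma^{-1}v_J/\delta)^{1/2}\rceil$. Cut $[-1,1]$ into $k$ equal intervals and let $c$ be the midpoint of a uniformly chosen one. Add $(M_J+W_Jc)v_J$ to $s$. Set $i=J$ and $v=W_Jv_J/(\sqrt3k)$.
\item If $h(\Sigma+vv^T)<H$, add the vector returned by \textsc{Residual}$(\Sigma,h(\Sigma),\sqrt3U,v)$ to $s$, and fail. Otherwise replace $\Sigma$ by $\Sigma+vv^T$.
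\end{enumerate}
\item If $T$ stages have been completed, add a $(\Sigma,h(\Sigma))$-cushion to $s$ and fail.
\end{enumerate}
\end{algo}

Steps 4(a)--(c) absorb a whole block of small terms. The term $X_Jv_J$ may be too large to absorb, so Steps 4(d)--(e) draw most of it and absorb a small uniform remainder.

Let $\Psi=-\log\det\Sigma_0=-2\log|\det B|+D\log(256D^2h_0)$. Since $|\det B|\le1$, we have $h_0\ge10^4D^2$. Thus $256D^2h_0\le h_0^2$ and $\log h_0\le\sqrt{h_0}/10$, which gives
\begin{equation}\label{eq:Psi}
D+\Psi\le h_0/64 .
\end{equation}
By \eqref{eq:cond}, every cushion matrix in a round satisfies $\Sigma_0\preceq\Sigma\preceq I$. So $\log\det\Sigma$ grows by at most $\Psi$, and $h(\Sigma)\ge h_0-2\Psi\geq 2D$. Each absorption raises $\log\det\Sigma$ by at most $2\delta$. Lemma~\ref{lem:step} therefore applies to all of them; terms with $v_j=0$ can be ignored.

\begin{lemma}\label{lem:fail}
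Given the past and the outcome of Step 1, a round fails with probability at most $1/4$.
\end{lemma}
\begin{proof}
In Step 3, $|B^{-1}\zeta|\le1/(16D)$. Hence, on the set $\|u\|_\infty\le1-1/(16D)$, the pair $(U^\circ,\zeta)$ has density
\begin{equation}\label{eq:joint}
(u,z)\mapsto 2^{-D}g_{\Sigma_0,h_0}(z)/G(h_0).
\end{equation}
So Step 3 fails with probability $1-(1-1/(16D))^D\le1/16$.

A failure in Step 4 requires $H>h_0-2\Psi$. By \eqref{eq:G} and \eqref{eq:Psi}, this has probability at most $1-(1-(2\Psi+D)/h_0)^2\le1/16$.

Next, a completed stage raises $\log\det\Sigma$ by at least $W_J^2\delta/24$. This is clear if Step 4(c) raises it by $\delta/2$ or more. Otherwise the definition of $J$ gives $v_J^T\Sigma^{-1}v_J>\delta/2$ in Step 4(d). Then $k^2\le4v_J^T\Sigma^{-1}v_J/\delta$, and Step 4(e) adds at least $\log(1+W_J^2\delta/12)\geq W_J^2\delta/24$.

Reaching Step 5 therefore requires a sum of $T$ independent copies of $W^2$ to be at most $24\Psi/\delta\le h_0/\delta$. This sum has mean $\mu\ge32h_0/\delta\ge32$ and variance at most $\mu$. By Chebyshev's inequality the probability is at most $4/\mu\le1/8$.
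\end{proof}

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{a:mom} and~\ref{a:bv} and condition \eqref{eq:cond}, Algorithm~\ref{alg:main} terminates almost surely, and its output has the law of $(S,(m_j)_{j\ge1})$.
\end{theorem}
\begin{proof}
To a state of the algorithm attach the law of
\[
\Big(s+\zeta+BU+\sum_{j>i}X_jv_j,\ (m_j)_{j\ge1}\Big).
\]
Here the marks up to $i$ are the recorded ones, while $\zeta$, $U$ and the later terms are fresh and independent. The vector $\zeta$ is a $(\Sigma,h(\Sigma))$-cushion during Step 4 and is zero between rounds. The initial state has the target law. We check that each move preserves the attached law on average.

By \eqref{eq:split}, Step 1 writes the old $BU$ as a known shift plus two independent copies of the new $BU$. One copy stays in the state. Step 3 either draws the other copy or writes it as $BU^\circ+\zeta$. In the second case, \eqref{eq:joint} shows that $\zeta$ is a cushion conditionally on $U^\circ$.

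Read Steps 4(b)--(c) as processing $v_{i+1},v_{i+2},\dots$ one at a time. The variable $H$ is used only in comparisons with a decreasing sequence of levels. Given that it has passed the level $h$, it passes the next level $h'$ with probability $G(h')/G(h)$. Each term is therefore handled exactly as in Lemma~\ref{lem:step}.

If $J=\infty$, apply this to the terms up to index $l$ and let $l\to\infty$. The probability of no failure up to $l$ converges to that of no failure at all, and $\Sigma^{(l)}\to\Sigma^{(\infty)}$. The remaining series tends to zero in $L^2$, and the probability of a nonzero mark beyond $l$ tends to zero. So the law attached to the state without failure converges weakly to the law returned in Step 4(c).

Step 4(d) uses $U_J\overset d=c+U/k$ to write $X_Jv_J$ as a known vector plus $\sqrt3Uv$. Step 4(e) is Lemma~\ref{lem:step} again, and Step 5 just draws $\zeta$.

Let $N$ be the number of rounds. We have shown that, for every $r$, the target law equals $P(\text{output}\in\cdot\,,N\le r)$ plus a positive measure of mass $P(N>r)$. This mass is at most $4^{-r}$ by Lemma~\ref{lem:fail}.
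\end{proof}

\section{Analysis of the expected cost}\label{sec:cost}
This section proves the first of the three results announced in the introduction.

\begin{theorem}\label{thm:poly}
Under Assumptions~\ref{a:mom}--\ref{a:coef}, the vector $(Y_0,\dots,Y_{n-1})$ can be sampled exactly at expected cost at most $Cn^C$.
\end{theorem}

\subsection{The cost of Algorithm~\ref{alg:main}}
\begin{proposition}\label{prop:cost}
In the setting of Theorem~\ref{thm:exact}, a round has expected cost at most $C(h_0+\Lambda)^C$, given the past and Step 1. The whole algorithm has expected cost at most $C\Lambda^C$. Here $C$ depends only on $p$, $\eta$ and the law of $(M,W)$.
\end{proposition}
\begin{proof}
A round has at most $T\le Ch_0^C$ stages and calls Algorithm~\ref{alg:res} at most once. Each matrix operation costs $O(D^3)$, and a Cholesky factor serves as $\Sigma^{1/2}$. The indices $J$ and $l$ are found by doubling and bisection, so it remains to bound their logarithms.

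The eigenvalues of a cushion matrix are at most $1$ and their product is at least $e^{-\Psi}$. So each is at least $e^{-\Psi}$, and for $j>i$,
\begin{equation}\label{eq:tail}
\log\frac{\det\Sigma^{(\infty)}}{\det\Sigma^{(j-1)}}\le e^\Psi\sum_{r\ge j}|v_r|^2\le e^{\Psi+\Lambda}j^{-\eta}.
\end{equation}
If $J<\infty$, the left side exceeds $\delta$ at $j=J$. Hence $\log J\le C(h_0+\Lambda)$, and any index $l$ found in Step 4(b) is smaller than $J$. If $J=\infty$, then \eqref{eq:G} and \eqref{eq:tail} bound the probability of a failure at an index $l\ge j$ by $Ce^{\Psi+\Lambda}j^{-\eta}$. So the search for $l$ has expected length at most $C(h_0+\Lambda)$. This proves the first claim.

Think of the variables $K_{t,r}$ of all rounds $r$ as drawn in advance. Given them, $P(N\ge r)\le4^{1-r}$. In round $r$ we have $h_0\le10^4(D^2+\Lambda+\sum_{q\le r}\sum_tK_{t,q})$. Since $K$ has moments of all orders and $D\le\Lambda$, the total expected cost is at most $\sum_r4^{1-r}C(r\Lambda)^C\le C\Lambda^C$.
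\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
Put $a_j=0$ for $j<0$, and $u_i=(a_{t-i})_{0\le t<n}$. Then
\[
Y=\sum_{i<n}X_iu_i,\qquad \sum_{i<n}|u_i|^2=n\|a\|^2 .
\]
Let $\tau$ be $\sqrt n\|a\|$ times any fixed constant that is at least $1$. Draw $(M_i,W_i)$ for $0\le i<n$. Given these, $(Y-\sum_{0\le i<n}M_iu_i)/\tau$ has the form \eqref{eq:S} with $D=n$, columns $W_iu_i/\tau$, and $v_j=u_{-j}/\tau$.

The matrix $B$ is triangular, so $|\det B|=(|a_0|/\tau)^n\prod_iW_i$. By Assumption~\ref{a:coef}, condition \eqref{eq:cond} holds with
\[
\Lambda=Cn\log n+\sum_{0\le i<n}\log(1/W_i).
\]
The entries of $\sum_{l\ge j}v_lv_l^T$ are values of $\gamma/\tau^2$. Finally, $\log(1/W)$ has moments of all orders. Theorem~\ref{thm:exact} and Proposition~\ref{prop:cost} complete the proof. \qed

\section{Fractional filters in nearly linear time}\label{sec:fast}
To reduce the cost we need the filter to be smooth and invertible. Write $\nabla a_j=a_{j+1}-a_j$ and $a(z)=\sum_ja_jz^j$.

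\begin{assumption}\label{a:smooth}
There is a constant $\nu\ge1$ such that
\begin{itemize}
\item[(i)] $|\nabla^ka_j|\le(\nu k/j)^k$ for all $k\ge1$ and $j\ge\nu k$;
\item[(ii)] $|a_j|\ge j^{-\nu}$ for all $j\ge\nu$;
\item[(iii)] the $j$th coefficient of $1/a(z)$ has absolute value at most $\nu(1+j)^\nu$.
\end{itemize}
\end{assumption}

The next lemma, proved in the appendix, covers all causal invertible fractional ARIMA filters with $0<|d|<1/2$.

\begin{lemma}\label{lem:farima}
Let $a(z)=\vartheta(z)(1-z)^{-d}$ with $0<|d|<1/2$. Suppose that $\vartheta$ has real coefficients, and is analytic and free of zeros in a neighbourhood of the closed unit disc. Then Assumptions~\ref{a:coef} and~\ref{a:smooth} hold.
\end{lemma}

\begin{theorem}\label{thm:fast}
Under Assumptions~\ref{a:mom}--\ref{a:smooth}, the vector $(Y_0,\dots,Y_{n-1})$ can be sampled exactly at expected cost at most $Cn\log n$. The expected number of evaluations of $\gamma$ is at most $C(\log n)^C$.
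\end{theorem}

Let $A$ be the lower triangular Toeplitz matrix with columns $u_0,\dots,u_{n-1}$, and let $n_0=\lceil2e\nu n\rceil$. Then
\begin{equation}\label{eq:dec}
Y=A\big((X_t)_{0\le t<n}+\Theta\big)+\sum_{0<j<n_0}X_{-j}u_{-j},
\qquad \Theta=A^{-1}V,\quad V=\sum_{j\ge n_0}X_{-j}u_{-j}.
\end{equation}

\subsection{Approximations of the remote past}
Let $\mathsf R_k$ restrict a vector in $\R^n$ to its first $k\wedge n$ coordinates. Let $\mathsf P_k$ extend such a vector to $\R^n$ by its interpolating polynomial of degree less than $k\wedge n$. Put $\sigma^2=1+\|a\|^2$. With independent uniform vectors $U^{(k)}$, define
\begin{gather*}
O_k=\mathsf R_kV+(4n)^{-k}U^{(k)},\qquad \hat m_j=M_{-j}\,\ind(|M_{-j}a_j|>2\sigma),\qquad \hat V=\sum_{j\ge n_0}\hat m_ju_{-j},\\
\Theta^{(k)}=A^{-1}\big[\hat V+\mathsf P_k(O_k-\mathsf R_k\hat V)\big].
\end{gather*}
The artificial noise in $O_k$ supplies the term $BU$ in \eqref{eq:S}.

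\begin{lemma}\label{lem:obs}
For each $k$, the collection $(O_1,\dots,O_k,(\hat m_j)_{j\ge n_0})$ can be sampled exactly at expected cost at most $C(k\log n)^C$. The expected number of nonzero $\hat m_j$ is at most $1$.
\end{lemma}
\begin{proof}
The stacked vector $(2^{-l}O_l/\sigma)_{l\le k}$ has the form \eqref{eq:S} with $D\le k^2$ and $B$ diagonal. Since $\sum_ll4^{-l}\le1$, condition \eqref{eq:cond} holds with $\Lambda=Ck^3\log n$. The vector multiplying $X_{-j}$ has norm at least $|a_j|/(2\sigma)$. So the marks returned by Algorithm~\ref{alg:main} determine the $\hat m_j$, and Proposition~\ref{prop:cost} bounds the cost. Finally, $P(\hat m_j\ne0)\le a_j^2/(4\sigma^2)$.
\end{proof}

\begin{lemma}\label{lem:err}
There is a constant $C_2$ such that, almost surely, for all $k\ge\nu+2$,
\[
\|\Theta-\Theta^{(k)}\|_\infty\le e_k:=C_2n^{2\nu+2}2^{-k}.
\]
\end{lemma}
\begin{proof}
We have
\[
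A(\Theta-\Theta^{(k)})=\sum_{j\ge n_0}(X_{-j}-\hat m_j)(u_{-j}-\mathsf P_k\mathsf R_ku_{-j})-(4n)^{-k}\mathsf P_kU^{(k)}.
\]
Newton's formula states that any sequence $(c_t)$ satisfies
\[
c_t-\sum_{r<k}\binom tr\nabla^rc_0=\sum_{i=0}^{t-k}\binom{t-1-i}{k-1}\nabla^kc_i ,
\]
and the weights on the right add up to $\binom tk$. For $k<n$, Assumption~\ref{a:smooth}(i) therefore gives
\[
\|u_{-j}-\mathsf P_k\mathsf R_ku_{-j}\|_\infty\le(en/k)^k(\nu k/j)^k\le2^{-k}(n_0/j)^k .
\]
For $k\ge n$ the left side is zero. By (ii), $|X_{-j}-\hat m_j|\le1+2\sigma/|a_j|\le Cj^\nu$. Since $k\ge\nu+2$, the sum over $j$ is at most $Cn_0^{\nu+1}2^{-k}$ in the supremum norm.

In that norm $\|\mathsf P_k\|\le\sum_{r<k}\binom nr2^r\le(2n)^k$, so the noise contributes at most $2^{-k}$. By (iii), $\|A^{-1}\|\le\nu n^{\nu+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}
Draw $(M_t,W_t)$ for $0\le t<n$. Let $k_0$ be the least integer $k\ge\nu+2$ with $3e_k\le\min_tW_t/(2n)$. For $k\ge k_0$ consider the intervals
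\[
I_t^k=\big[\Theta_t^{(k)}-W_t+3e_k,\ \Theta^{(k)}_t+W_t-3e_k\big],
\]
and let $I_t^{k_0-1}=\emptyset$. From $k-1$ to $k$ the half-length grows by $3e_k$, while the centre moves by at most $e_{k-1}+e_k=3e_k$. So the intervals are nested, and they increase to $(\Theta_t-W_t,\Theta_t+W_t)$. Their lengths do not depend on the remote past. We can therefore choose the precision before sampling that past, as follows.
\begin{enumerate}
\item Draw independent levels $k_t\ge k_0$ with $P(k_t\le k)=1-3e_k/W_t$ for $k\ge k_0$. Let $k^*=\max_tk_t$.
\item Sample $(O_1,\dots,O_{k^*},(\hat m_j))$ by Lemma~\ref{lem:obs}. Compute $\Theta^{(k)}$ for $k_0\le k\le k^*$.
\item Draw $\Xi_t$ uniformly from $I_t^{k_t}\setminus I_t^{k_t-1}$, independently for each $t$.
\item Draw $X_{-j}$ for $0<j<n_0$, and return $A(M_t+\Xi_t)_{0\le t<n}+\sum_{0<j<n_0}X_{-j}u_{-j}$.
\end{enumerate}

Step 2 has the same law as reading these values from an independent copy of the whole remote past and of all the $U^{(k)}$. Condition on that copy and on the $(M_t,W_t)$. The probability that $k_t=k$ is the length of $I_t^k\setminus I_t^{k-1}$ divided by $2W_t$. So the $\Xi_t$ are independent and uniform on $(\Theta_t-W_t,\Theta_t+W_t)$. Hence $(M_t+\Xi_t)_t$ has the law of $(X_t+\Theta_t)_t$, and the output is exact by \eqref{eq:dec}.

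For the cost, $P(\min_tW_t<w)\le nwEW^{-1}$ shows that $Ek_0^q=O((\log n)^q)$ for each fixed $q$. Given the $W_t$, we have $P(k^*>k_0+l)\le2^{-l}$. The sampling in Step 2 thus has expected cost at most $C(\log n)^C$, and it is the only place where $\gamma$ is used.

Computing $\hat V$ costs $O(n)$ on average. Applying $\mathsf P_k$ costs $O(nk)$, by a difference table. The products with $A$ and $A^{-1}$, and the last sum in Step 4, are convolutions of length $O(n)$. They cost $O(n\log n)$ by the fast Fourier transform, as does computing the first $n$ coefficients of $1/a(z)$ by Newton iteration. The remaining expected cost is therefore at most
\[
C\,E\big[(k^*-k_0+1)(nk^*+n\log n)\big]\le Cn\log n .
\]
This proves the theorem. \qed

\section{Simulation of rare events}\label{sec:rare}
We now return to the heavy-tailed setting of \cite{HJM}. Assumption~\ref{a:smooth} is not needed here.

\begin{assumption}\label{a:rv}
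The tail $\bar F(x)=P(|X|>x)$ is regularly varying with index $-\alpha$, where $\alpha>2$. There are constants $x_0\ge1$ and $w_0>0$ such that $W\ge w_0$ whenever $|M|>x_0$.
\end{assumption}

For a bounded unimodal density, the construction after Assumption~\ref{a:bv} satisfies the second condition with $w_0=1/2$, because every uncut segment contains the mode. We allow three more unit-cost operations: evaluating $\bar F$, drawing $(M,W,U)$ given $|X|>x$, and drawing $(M,W)$ from its law biased by $1/W$.

\begin{theorem}\label{thm:rare}
Let Assumptions~\ref{a:mom}--\ref{a:coef} and~\ref{a:rv} hold. For every $n$ and $b>0$ there are an explicit number $\theta\le Cn^C\bar F(b)$ and a procedure of expected cost at most $Cn^C$ with the following property. It returns either nothing or a vector $Y^*$, and
\[
P(Y^*\in\mathcal E)=P(Y\in\mathcal E)/\theta\qquad\text{for every Borel set }\mathcal E\subset\{y:|y|>b\}.
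\]
Consequently, if such a set satisfies $P(Y\in\mathcal E)\ge c\bar F(b)$, then:
\begin{itemize}
\item[1)] the estimator $\theta\,\ind(Y^*\in\mathcal E)$ of $P(Y\in\mathcal E)$ is unbiased, and its squared coefficient of variation is at most $Cn^C/c$;
\item[2)] repeating the procedure until $Y^*\in\mathcal E$ gives an exact sample of $Y$ given $Y\in\mathcal E$, at expected cost at most $Cn^C/c$.
\end{itemize}
\end{theorem}

\subsection{Forcing a long run}
By a \emph{run} we mean an execution of the procedure of Theorem~\ref{thm:poly} with $\tau=x_0\sqrt n\|a\|$. Put $\tilde u_i=u_i/\tau$, so that $|\tilde u_i|\le1/x_0$. A run reveals every $M_i$ with $|M_i||\tilde u_i|>1$. It therefore reveals
\[
\mathcal M=\max\big(1,\ \max_{i<n}|M_i||\tilde u_i|\big)
\]
and, when $\mathcal M>1$, the largest index $\mathcal I$ attaining this maximum.

A run can also be made conditionally on one pair $(M_i,W_i)$. If $i\ge0$, we use the given pair instead of drawing it. If $i<0$, we draw $U_i$, add $X_iu_i$ separately, and replace $v_{-i}$ by zero.

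We use one external result, the linear Bernoulli factory \cite{Hub}. From independent coins with unknown success probability $q\le1/4$, it produces a coin with success probability $2q$. Its expected cost, including the number of tosses, is bounded by an absolute constant.

\begin{lemma}\label{lem:force}
There are constants $C_3,y_*\ge1$ with the following property. Consider an ordinary run, or a run conditioned on a pair with $|M_i|>x_0$. For each integer $y\ge y_*$ there is an event $\mathcal B_y$ such that:
\begin{itemize}
\item[(a)] outside $\mathcal B_y$, we have $|Y|\le(ny)^{C_3}\tau\mathcal M$;
\item[(b)] at expected cost at most $C(ny)^C$, one can produce either nothing or a run, with sub-probability law $P(\,\cdot\cap\mathcal B_y)/\pi(y)$, where $\pi(y)=(nEW^{-1}+ny+1)2^{-y}$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $y_*$ with $2^{-y_*}\le w_0$, and regard the $K_{t,r}$ as drawn in advance. Let $\mathcal B_y$ be the union of
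\begin{itemize}
\item the $n$ events $\{W_t<2^{-y}\}$, each given weight $2^{-y}EW^{-1}$;
\item the $ny$ events $\{K_{t,r}>y\}$ with $r\le y$, each given weight $2^{-y}$;
\item the event $\{N>y\}$, given weight $2^{-y}$.
\end{itemize}
Outside $\mathcal B_y$ there are at most $y$ rounds, each with $h_0\le C(ny)^2$. Step 4(d) adds a vector of norm at most $2\mathcal M$. Cushions have norm at most $\sqrt{h_0}$, and residuals are bounded in Lemma~\ref{lem:step}. So a round contributes at most $C(n+T+\sqrt{h_0})\mathcal M$ to $|Y|/\tau$. The terms added outside Algorithm~\ref{alg:main} contribute at most $(n+2)\mathcal M$. This proves (a).

For (b), choose one of the listed events with probability equal to its weight divided by $\pi(y)$. Generate a run from the law restricted to that event and divided by its weight. Discard the run if an earlier event in the list occurs. The result has the stated law, so it remains to generate the restricted laws.

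For $\{W_t<2^{-y}\}$, draw $(M_t,W_t)$ biased by $1/W$, and continue with probability $2^yW_t\,\ind(W_t<2^{-y})$. If $t$ is the conditioned index, the event is empty and we return nothing. The cost bound follows from Proposition~\ref{prop:cost} and $2^yE[\log^C(1/W);W<2^{-y}]\le Cy^C$.

For $\{K_{t,r}>y\}$, replace $K_{t,r}$ by $y+K_{t,r}$. This increases $h_0$ by at most $Cy$ in each round.

For $\{N>y\}$, modify each of the first $y$ rounds. After Step 1, the rest of the round fails with some probability $q\le1/4$. Use independent replicas of it as coins to produce a $2q$-coin. If that coin does not succeed, return nothing. If it does, run new replicas until one fails, and continue from that failure. This multiplies the law of a failed round by exactly $2$. The expected number of replicas is at most $C+2q\cdot q^{-1}$, the last term being absent if $q=0$. Wald's identity and Proposition~\ref{prop:cost} give the cost bound.
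\end{proof}

\subsection{Proof of Theorem~\ref{thm:rare}}
Let $\beta=b/\tau$. If $\beta\le1$, then $\bar F(b)\ge C^{-1}n^{-C}$, and an ordinary run with $\theta=1$ suffices. Assume that $\beta>1$.

Put $\beta_l=2^{-l}\beta$, and let $l^*$ be the first $l$ with $\beta_l<1$. The events
\[
\mathcal C_0=\{\mathcal M>\beta\},\qquad \mathcal C_l=\{\beta_l<\mathcal M\le2\beta_l\},\quad 1\le l\le l^*,
\]
partition the sample space. Let $y_l=\lfloor2^{(l-1)/C_3}/n\rfloor$. If $y_l\ge y_*$, then $l\geq1$, and Lemma~\ref{lem:force}(a) shows that $\mathcal C_l\cap\{|Y|>b\}\subset\mathcal B_{y_l}$. In that case an \emph{$l$-run} means the procedure of Lemma~\ref{lem:force}(b) with $y=y_l$, and $\pi_l=\pi(y_l)$. Otherwise an $l$-run is an unmodified run, and $\pi_l=1$.

Write $\bar F_1(x)=\bar F(x-1)$ and $q_i=|u_i|^2/(n\|a\|^2)$. For each $l\le l^*$ and each $i$ with $q_i>0$, define a trial and its weight as follows.
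\begin{itemize}
\item If $l<l^*$, let $x=\beta_l/|\tilde u_i|\ge x_0$. Draw $(M_i,W_i,U_i)$ given $|X_i|>x-1$, discard $U_i$, and stop unless $|M_i|>x$. Make an $l$-run conditioned on this pair. Return $Y$ if $\mathcal C_l$ occurs, $\mathcal I=i$ and $|Y|>b$. The weight is $\theta_{l,i}=\pi_l\bar F_1(x)$.
\item If $l=l^*$, make an $l$-run, and return $Y$ if $\mathcal C_l$ occurs and $|Y|>b$. The weight is $\theta_{l,i}=\pi_lq_i$.
\end{itemize}
Multiplied by its weight, the output law of a trial is $P(Y\in\cdot\,,|Y|>b,\mathcal C_l,\mathcal I=i)$ in the first case, and $q_iP(Y\in\cdot\,,|Y|>b,\mathcal C_l)$ in the second. These measures add up to $P(Y\in\cdot\,,|Y|>b)$. So it suffices to perform trial $(l,i)$ with probability $\theta_{l,i}/\theta$.

The function $\bar F_1$ is positive, monotone and regularly varying. Potter's bounds \cite[Theorem 1.5.6]{BGT} give
\[
C^{-1}(x/x')^{\alpha+1}\le\bar F_1(x')/\bar F_1(x)\le C(x/x')^2,\qquad 1/2\le x\le x'.
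\]
Since $|\tilde u_i|^2\le q_i$ and $\bar F_1(\beta_{l^*})=1$, it follows in both cases that
\[
\theta_{l,i}\le Cq_i\pi_l2^{(\alpha+1)l}\bar F_1(\beta).
\]
Moreover, $2^l\le2(n(1+y_l))^{C_3}$ and $\pi_l\le Cn(1+y_l)2^{-y_l}$. Hence there is a constant $C_4$ such that
\begin{equation}\label{eq:theta}
\theta_{l,i}\le\theta\,2^{-l-1}q_i\,2^{-y_l/2},\qquad\text{where }\theta:=C_4n^{C_4}\bar F_1(\beta)\le Cn^C\bar F(b).
\end{equation}

Draw $l\ge0$ with probability $2^{-l-1}$ and $i$ with probability $q_i$. If $l\le l^*$, perform trial $(l,i)$ with probability $\theta_{l,i}/(\theta2^{-l-1}q_i)$. In all other cases return nothing. To draw $i$, take $i=t-j$, where $t$ is uniform on $\{0,\dots,n-1\}$ and $j$ has probabilities $a_j^2/\|a\|^2$. Doubling and bisection on $\gamma(\cdot,0)$ find $j$ at bounded expected cost, by Assumption~\ref{a:coef}.

By \eqref{eq:theta}, the trials have total expected cost at most
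\[
\sum_l2^{-l-1}2^{-y_l/2}\,C(n(1+y_l))^C\le Cn^C .
\]
Finally, both the relative second moment in 1) and the mean number of repetitions in 2) equal $\theta/P(Y\in\mathcal E)$. \qed

\section{An example}\label{sec:ex}
Let $X$ be a standardized Pareto variable of index $4$, the law used in the experiment of \cite{HJM}. Replace the geometric coefficients used there by those of $(1-z)^{-d}$, with $0<d<1/2$. Then $\sum_ja_j=\infty$, and Assumptions~\ref{a:mom}--\ref{a:rv} hold with $p=3$.

The required draws are elementary. Given $X$, a uniform height below $f(X)$ determines $(M,W)$. Conditioning on $|X|>x$ is done by inversion. The law biased by $\omega$ is obtained by rejection from a Pareto law of index $1$. The law biased by $1/W$ is obtained by rejection from a mixture of the original law and the law in which the height is uniform. The sums $\gamma$ are hypergeometric:
\[
\gamma(i,l)=a_ia_{i+l}\;{}_3F_2(1,i+d,i+l+d;\,i+1,i+l+1;\,1).
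\]

Theorem~\ref{thm:fast} gives exact paths at expected cost $O(n\log n)$. For a fixed $\mu\ge0$, Theorem~\ref{thm:rare} applies to the ruin event
\[
\Big\{\max_{t<n}\sum_{s=0}^t(Y_s-\mu)>b\Big\}\subset\{|Y|>b/\sqrt n\}.
\]
Indeed, its probability is at least $P(X_0>b+\mu)P(Y_0-X_0\ge0)\ge C^{-1}n^{-C}\bar F(b/\sqrt n)$. Paths conditioned on ruin can therefore be sampled exactly, at an expected cost polynomial in $n$ and bounded in $b$.

These are results on complexity. The exponents and constants in our proofs are large, they grow as $p\downarrow2$, and we have not implemented the algorithms. We do not treat finite-precision arithmetic or innovations of infinite variance.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
Let $\lambda^2=v^T\Sigma'^{-1}v=1-e^{-\Delta}\le\Delta$. A linear change of variables multiplies all the densities by the same factor. So we may assume that $\Sigma'=I$ and that $v$ is $\lambda$ times the first unit vector. Put
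\[
L=\frac{\varphi_\Sigma(z-xv)}{\varphi_I(z)},\qquad t=h'-|z|^2,\qquad \rho=\lambda\sqrt{h_0},\qquad\varepsilon=\rho(1+|x|).
\]
We take $c_0$ small enough that $\Delta\le1/2$ and $\rho\le1$. Then $\Delta\le2\lambda^2$, and
\begin{equation}\label{eq:eps}
\max(\varepsilon^2,\varepsilon^p)\le h_0\Delta\,\omega(x).
\end{equation}
Direct computation gives
\begin{equation}\label{eq:gL}
g_{\Sigma,h}(z-xv)=\varphi_I(z)\,L\,(t+\Delta+2\log L)_+^2
\end{equation}
and
\[
\log L=\frac\Delta2+\frac{2\lambda z_1x-\lambda^2z_1^2-\lambda^2x^2}{2(1-\lambda^2)}.
\]
We compare $L-1$ with the leading terms of Mehler's expansion,
\[
Q=\lambda z_1x+\tfrac12\lambda^2(z_1^2-1)(x^2-1).
\]
Suppose that $|z_1|\le2\sqrt{h_0}$ and $\varepsilon\le1$. Each of $\lambda$, $\lambda|x|$, $\lambda|z_1|$ and $\lambda|z_1x|$ is then at most $2\varepsilon$. Hence $\log L=\lambda z_1x+\frac12\lambda^2(1-z_1^2-x^2)+O(\varepsilon^3)$. Exponentiating, we find an absolute constant $C_1\ge4$ such that, in this range,
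\begin{equation}\label{eq:taylor}
|\log L|\le C_1\varepsilon,\qquad |L-1-Q|\le C_1\varepsilon^3\le C_1\varepsilon^p .
\end{equation}

Let $\chi=C_1\rho^pE\omega(\xi)$. Since $\lambda^{p-2}\le(2c_0)^{(p-2)/2}h_0^{-(p+2)/2}$, we can decrease $c_0$ so that
\begin{equation}\label{eq:chi}
(h_0+6)\chi\le\lambda^2\le\Delta .
\end{equation}
Define $\Phi=Q-C_1\varepsilon^p+\chi$, $\kappa=t_+(t_++2\Delta+4)$, and
\begin{equation}\label{eq:psi}
\psi(z,x)=g_{\Sigma,h}(z-xv)-\varphi_I(z)\,(t_+^2+\kappa\Phi).
\end{equation}
When $x=\xi$, the variable $\Phi$ has mean zero, because $E\xi=0$ and $E\xi^2=1$. Also $\varphi_I(z)t_+^2=g_{\Sigma',h'}(z)$. This proves (a) and (c). For (b) and (d) we distinguish two cases.

\emph{Case $\varepsilon\ge1$.} If $t>0$, then $|z_1|\le\sqrt{h_0}$, so $|Q|\le\varepsilon+\varepsilon^2/2\le2\varepsilon^p$. Hence $-C\varepsilon^p\le\Phi\le-1$. Since $t_+^2\le\kappa\le Ch_0^2$, and $\kappa=0$ when $t\le0$, we obtain for every $t$
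\[
g_{\Sigma,h}(z-xv)\le\psi(z,x)\le h_0^2\varphi_\Sigma(z-xv)+Ch_0^2\varepsilon^p\varphi_I(z).
\]
With \eqref{eq:eps} and $\varepsilon\geq1$, this gives (b). It also gives (d), because $\Sigma'\preceq I$ implies $\lambda\ge|v|$ in the original coordinates.

\emph{Case $\varepsilon<1$.} If $|z_1|>2\sqrt{h_0}$, then $t<0$ and $|z_1-\lambda x|>\sqrt{h_0}$, so $\psi=0$. Otherwise \eqref{eq:taylor} applies. Put $r=\Delta+2\log L$. Then $(t+r)_+^2=t_+^2+2t_+r+\varsigma r^2$ for some $\varsigma\in[0,1]$. Substituting in \eqref{eq:gL} and \eqref{eq:psi} gives
\[
\frac{\psi(z,x)}{\varphi_I(z)}=2t_+\Delta+4t_+(L\log L-L+1)+\varsigma Lr^2+\kappa(L-1-\Phi).
\]
The two middle terms are nonnegative. By \eqref{eq:taylor}, $-\chi\le L-1-\Phi\le2C_1\varepsilon^p$. By \eqref{eq:chi}, $\kappa\chi\le t_+\Delta$. Thus $\psi\ge0$. Each of the four terms is at most $Ch_0^2\varepsilon^2$, so \eqref{eq:eps} gives the upper bound in (b).
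\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:farima}]
The coefficients $\vartheta_l$ of $\vartheta$ decay exponentially, as do those of $1/\vartheta$. Hence $a_j\sim\vartheta(1)j^{d-1}/\Gamma(d)$, which gives Assumption~\ref{a:coef} and (ii). The coefficients of $(1-z)^d/\vartheta(z)$ are bounded, which gives (iii).

For (i), let $c_m$ be the $m$th coefficient of $(1-z)^{k-d}$, so that $\nabla^ka_j=\sum_l\vartheta_lc_{j+k-l}$. We always have $|c_m|\le2^k$. For $i\ge2$, the reflection formula for the gamma function gives
\[
|c_{k+i}|=\frac{|\sin\pi d|}{\pi}\int_0^1x^{d}(1-x)^{-d}\,x^{i-1}(1-x)^k\,dx\le C\Big(\frac{k}{i-1}\Big)^k .
\]
Split the sum at $l=j/2$. For $j\ge4$ and some $c>0$, we get
\[
|\nabla^ka_j|\le C(4k/j)^k+C2^ke^{-cj}.
\]
Since $e^{-cj}\le(k/(cj))^k$, condition (i) holds for all large $\nu$.
\end{proof}

\end{document}
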